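\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\sir}{\mathrm{sir}}
\newcommand{\sn}{\sigma_{\mathrm{n}}^{2}}
\newcommand{\bIO}{\beta_{\mathrm{IO}}}
\newcommand{\bSC}{\beta_{\mathrm{BP}}^{(\mathrm{SC})}}
\newcommand{\vr}{v_{\mathrm{r}}}
\newcommand{\sr}{s_{\mathrm{r}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Ap}{\mathsf{A}^{+}}
\newcommand{\Am}{\mathsf{A}^{-}}

\begin{document}
\title{A Proof of Threshold Improvement for Spatially-Coupled
CDMA Systems by Two Riemann Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Takeuchi, Tanaka, and Kawabata studied belief-propagation (BP) detection for
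spatially-coupled sparse code-division multiple-access (CDMA) systems. Their
main theorem concerns the density-evolution (DE) equations with zero load in
the initialization phase. It states that, in the limit of wide coupling and a
much longer chain, the BP threshold is at least the individually-optimal
threshold defined by the free energy of the uncoupled system. This paper gives
a short proof of that theorem, for every noise level and in the original order
of limits. A difference of free energies is the area between two monotone
curves. One upper and one lower Riemann sum bound this area by the progress
made in one iteration, and the bounds telescope over the iterations. No
potential for the coupled system, Taylor expansion, or continuum model is
needed. The proof applies to general scalar DE equations with continuous and
strictly increasing update functions on compact intervals, and it gives an
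explicit inequality for every chain length, coupling width, and number of
iterations.
\end{abstract}

\begin{IEEEkeywords}
CDMA systems, spatial coupling, threshold saturation, belief propagation,
density evolution, Riemann sums.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} a code-division multiple-access (CDMA) system the receiver
has to separate users who transmit at the same time in the same band. The
individually-optimal (IO) receiver does so with the smallest bit error
rate~\cite{Verdu98}, but it is too expensive for many users. Receivers based on
belief propagation (BP) are a practical
substitute~\cite{Kabashima03,Montanari06}. For large sparsely-spread CDMA
(SCDMA) systems, their signal-to-interference ratio (SIR) follows a scalar
recursion called density evolution (DE).

One function, Tanaka's free energy~\cite{Tanaka02}, describes both receivers.
The BP receiver stops at its smallest stationary point, whereas the replica
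method assigns its global minimizer to the IO receiver. The global minimizer is
the largest stationary point as long as the system load is below the IO
threshold $\bIO$. At low noise, a smaller stationary point appears before the
load reaches $\bIO$, and it traps the BP receiver.

Spatial coupling removes a trap of this kind for low-density parity-check
codes, as Kudekar et al.~\cite{Kudekar11} proved. Takeuchi, Tanaka, and
Kawabata~\cite{Takeuchi15} carried the construction over to spatially-coupled
SCDMA (SC-SCDMA) systems with chain length $L$ and coupling width $W$. Their
main theorem~\cite[Theorem~4]{Takeuchi15} is the inequality $\bIO\leq\bSC$ for
the BP threshold $\bSC$ of the coupled system. Their argument passes from the
DE equations to integral equations, then to a partial differential equation,
and finally classifies the stationary solutions of the latter.

Other methods are available. Donoho et al.~\cite{Donoho13} perturbed a
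continuum potential in the setting of compressed sensing, and Kudekar et
al.~\cite{Kudekar15} constructed traveling waves for general scalar systems.
The simplest proof known to us is that of Yedla et al.~\cite{Yedla12,Yedla14}.
Since the desired fixed-point for CDMA has non-zero error, the relevant version
is \cite[Theorem~1]{Yedla14}. Its proof translates the desired fixed-point to
the origin, shows that the iterates are symmetric and unimodal, and dominates
them by a modified recursion. It then introduces a potential for the whole
chain, computes its change under a shift, and contradicts stationarity by a
second-order Taylor expansion with a bound on the Hessian. The outcome concerns
infinitely many iterations at finite $L$ and $W$. The theorem of
\cite{Takeuchi15} lets $L$ and $W$ grow \emph{before} the number of iterations,
so that it also calls for an iteration count that is uniform in $W$ for fixed
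$W/L$.

The aim of this paper is to prove the theorem without any of these steps. We
replace the SIR profile by its running minimum, which is monotone by
definition, and update it once. The updated profile, read just before and just
after the last averaging, gives two partitions of the same interval. A lower
Riemann sum on the first and an upper Riemann sum on the second bound a
difference of free energies, with no remainder to estimate. Adding the bounds
over the iterations gives the theorem together with the iteration count.

We would like to point out which ideas are not ours. Expressing a potential
difference through the residual of a monotone profile, by moving the average
from one factor to the other, is the \emph{spatial fixed-point integration} of
Kudekar et al.~\cite{Kudekar15}, who also give a discrete version. The same
mechanism underlies the shift arguments of \cite{Donoho13,Yedla12,Yedla14}.
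The statement closest in form to our Lemma~\ref{lem_area} is Kasai's continuum
identity for differentiable updates~\cite[Lemma~3.1]{Kasai26}, of which
Lemma~\ref{lem_area} is a one-sided discrete counterpart. The running minimum
takes over the role of the one-sided recursion of \cite{Kudekar11}. That the
potential difference controls the speed of the decoding wave is known from
\cite{Kudekar15}; see also \cite{Aref13}. Our contribution is the short route:
we choose the Riemann sums so that monotonicity fixes the sign of every error,
and we apply them to each iterate, so that no fixed profile or wave has to be
constructed.

Section~\ref{sec2} recalls the DE equations. Section~\ref{sec3} defines the two
thresholds and reduces the main theorem to a general statement, which is proved
in Section~\ref{sec4}. That section can be read on its own.
Section~\ref{sec5} contains the conclusions.

\subsection{Notation}
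Throughout, $1\leq W<L$ are integers, $\gamma=W/L$, and
$\cL=\{0,\ldots,L-1\}$. The residue of $l$ modulo $L$ is $(l)_{L}\in\cL$, and
$|\cU|$ is the length of an interval $\cU$. Scalar functions and inequalities
act on sequences entry by entry. The forward and backward averages of a
sequence $a$ are
\begin{equation}
(\Ap a)_{l}=\frac{1}{W+1}\sum_{w=0}^{W}a_{l+w},\qquad
(\Am a)_{l}=\frac{1}{W+1}\sum_{w=0}^{W}a_{l-w}.
\end{equation}

\section{System Model} \label{sec2}
The SC-SCDMA system of \cite{Takeuchi15} has $L$ symbol periods arranged on a
circle. Each binary data symbol is spread over $W+1$ consecutive periods and is
received in Gaussian noise of variance $\sn>0$. The load $\beta_{l}$ of
period~$l$ is $\beta_{\mathrm{init}}$ in the initialization phase $0\leq l<W$,
and $\beta>0$ in the remaining periods. The DE equations for the SIR at
position $l\in\cL$ after $i$ iterations are
\begin{equation} \label{DE_CDMA}
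\sir_{l}^{(i)}=\frac{1}{W+1}\sum_{w=0}^{W}\frac{1}{\sigma_{(l+w)_{L}}^{2}(i)},
\qquad
\sigma_{l}^{2}(i)=\sn+\frac{\beta_{l}}{W+1}\sum_{w=0}^{W}
\xi\bigl(\sir_{(l-w)_{L}}^{(i-1)}\bigr),
\end{equation}
with $\sir_{l}^{(0)}=0$. The theorem to be proved is a statement about these
equations, so that their derivation plays no role below.

In (\ref{DE_CDMA}), $\xi(s)$ is the minimum mean-squared error in estimating a
uniform symbol $b\in\{-1,1\}$ from $y=sb+\sqrt{s}z$, where $z$ is an
independent standard Gaussian variable. The posterior variance of $b$ is
$1/\cosh^{2}y$, and $y$ has density $e^{-s/2}\cosh y$ with respect to the law
of $\sqrt{s}z$. Hence,
\begin{equation} \label{MSE}
\xi(s)=e^{-s/2}\,\mathbb{E}\left[\frac{1}{\cosh(\sqrt{s}z)}\right].
\end{equation}
In particular, $\xi$ is continuous and decreasing on $[0,\infty)$, with values
in $(0,1]$. Let $C(s)$ be the mutual information between $b$ and $y$ in nats.
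The only result that we import is the identity $C'(s)=\xi(s)/2$ of Guo, Shamai,
and Verd\'u~\cite{Guo05}.

\section{Main Results} \label{sec3}
We first recall the two thresholds from
\cite[Definitions~1 and~2]{Takeuchi15}.

\begin{definition}[BP Threshold] \label{def_BP}
Among the fixed-points of (\ref{DE_CDMA}), let $\{\sir_{l}^{(\mathrm{opt})}\}$
be one whose SIR in the middle of the chain is maximal. Then, $\bSC$ is the
supremum of all $\beta_{\mathrm{th}}$ for which every
$\beta\in(0,\beta_{\mathrm{th}})$ satisfies
\begin{equation} \label{success}
\lim_{\gamma\to0}\limsup_{i\to\infty}\limsup_{W=\gamma L\to\infty}
\frac{1}{L}\sum_{l\in\cL}
\bigl|\sir_{l}^{(i)}-\sir_{l}^{(\mathrm{opt})}\bigr|=0.
\end{equation}
\end{definition}

We write upper limits so that the existence of the inner limits need not be
assumed. The free energy of the uncoupled system~\cite{Tanaka02} and its
derivative are, for $s>0$,
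\begin{equation} \label{free_energy}
F(s)=\beta C(s)+\frac{1}{2}\left[\sn s-\ln(\sn s)-1\right],\qquad
2F'(s)=\sn+\beta\xi(s)-\frac{1}{s}.
\end{equation}
Its stationary points are the solutions of the uncoupled fixed-point equation
$1/s=\sn+\beta\xi(s)$. Let $\sr$ denote the largest one.

\begin{definition}[IO Threshold] \label{def_IO}
The threshold $\bIO$ is the supremum of all $\beta_{\mathrm{th}}$ for which
$\sr$ is the unique global minimizer of $F$ at every
$\beta\in(0,\beta_{\mathrm{th}})$.
\end{definition}

The treatment of ties is immaterial: the Appendix shows that deleting the word
``unique'' leaves $\bIO$ unchanged. The first assertion of the following
theorem is \cite[Theorem~4]{Takeuchi15}.

\begin{theorem} \label{thm_main}
For $\beta_{\mathrm{init}}=0$ and any $\sn>0$,
\begin{equation}
\bIO\leq\bSC.
\end{equation}
Moreover, for $\beta<\bIO$ and $\epsilon>0$ there is a constant
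$M=M(\beta,\sn,\epsilon)$ such that $\sir_{l}^{(i)}>\sr-\epsilon$ for all
$l\in\cL$, whenever $W\geq M$ and $i\geq ML/W$.
\end{theorem}
\begin{IEEEproof}
Let $v_{l}(i)=\sir_{l}^{(i)}$, $u_{l}(i)=\sn-\sigma_{l}^{2}(i)$, and
\begin{equation}
\varphi(u)=\frac{1}{\sn-u}\ \hbox{ on }\cU=[-\beta,0],\qquad
\psi(v)=-\beta\xi(v)\ \hbox{ on }\cV=[0,1/\sn].
\end{equation}
An index $l+w\geq L$ in (\ref{DE_CDMA}) wraps around into the initialization
phase, where $u$ vanishes. Thus, (\ref{DE_CDMA}) is the system (\ref{DE}) of
Section~\ref{sec4}, with $\vr=\sr$. Since $\varphi^{-1}(v)=\sn-1/v$,
(\ref{free_energy}) shows that the potential in (\ref{potential}) can be taken
to be $U=2F$. For $\beta<\bIO$, the hypothesis of Corollary~\ref{cor}
therefore holds by Definition~\ref{def_IO}. The first bound in that corollary
is the second assertion. Its second bound shows that the two upper limits in
(\ref{success}) give at most $2\epsilon+M\gamma$. Letting $\gamma\to0$ and then
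$\epsilon\to0$ proves (\ref{success}).
\end{IEEEproof}

\begin{remark}
As in \cite{Takeuchi15}, $\bIO$ is specified by the free energy. The replica
method is needed only to interpret it in terms of the IO receiver. The reverse
inequality $\bSC\leq\bIO$, stated as a conjecture in
\cite[Remark~2]{Takeuchi15}, is not part of the theorem and is not treated
here.
\end{remark}

\section{General Study on Spatial Coupling} \label{sec4}
\subsection{Density-Evolution Equations}
Let $\cU=[u_{\min},0]$ and $\cV=[v_{\min},v_{\max}]$ be compact intervals. We
assume that $\varphi:\cU\to\cV$ is continuous and strictly increasing, and that
$\psi:\cV\to\cU$ is continuous and non-decreasing. Starting from
$v_{l}(0)=v_{\min}$, let
\begin{equation} \label{DE}
u_{l}(i)=\begin{cases}
\bigl(\Am\psi(v(i-1))\bigr)_{l} & \hbox{for $W\leq l\leq L-1$,}\\
0 & \hbox{for all other $l\in\mathbb{Z}$,}
\end{cases}
\qquad
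v_{l}(i)=\bigl(\Ap\varphi(u(i))\bigr)_{l}\quad\hbox{for $l\in\cL$.}
\end{equation}
This is the general system of \cite[Section~V]{Takeuchi15}, with the load
absorbed into $\psi$ and without differentiability assumptions. The update
$v(i-1)\mapsto v(i)$ preserves order, and $v(0)$ is the least element of
$\cV^{L}$. By induction,
\begin{equation} \label{monotone}
v(i)\leq v(i+1)\leq\bar{v}
\end{equation}
for every $i$ and every fixed-point $\bar{v}\in\cV^{L}$ of (\ref{DE}).

Let $\vr$ be the largest solution of $v=\varphi(\psi(v))$. We define the
potential $U$ of the uncoupled system on the interval $\varphi(\cU)$, up to an
additive constant, by
\begin{equation} \label{potential}
U'(v)=\varphi^{-1}(v)-\psi(v).
\end{equation}

\begin{theorem} \label{thm_general}
Under the assumptions above, for every $n\geq1$ there is $s\in\varphi(\cU)$
such that
\begin{equation} \label{main_bound}
s\leq\min_{l\in\cL}v_{l}(n)\qquad\hbox{and}\qquad
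U(s)-U(\vr)\leq\frac{|\cU||\cV|}{W+1}\left(1+\frac{L+W}{n}\right).
\end{equation}
\end{theorem}

If $\vr$ is the unique minimizer of $U$, a small right-hand side forces $s$ to
be close to $\vr$. This gives the statement used in Section~\ref{sec3}.

\begin{corollary} \label{cor}
Suppose in addition that $U(v)>U(\vr)$ for all $v\in\varphi(\cU)$ with
$v<\vr$. For any $\epsilon>0$ there is a constant $M$, independent of $L$, $W$,
and $i$, such that $W\geq M$ and $\gamma i\geq M$ imply
\begin{equation} \label{cor_bound}
\min_{l\in\cL}v_{l}(i)>\vr-\epsilon\qquad\hbox{and}\qquad
\frac{1}{L}\sum_{l\in\cL}|v_{l}(i)-\bar{v}_{l}|\leq2\epsilon+M\gamma
\end{equation}
for every fixed-point $\bar{v}$ of (\ref{DE}).
\end{corollary}

\subsection{Proof of Theorem~\ref{thm_general}}
We call a sequence $a=(a_{l})_{l\in\mathbb{Z}}$ a \emph{front} if it is
non-increasing and takes finitely many values, and we write $a_{-\infty}$ and
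$a_{\infty}$ for its end values. Non-decreasing functions map fronts to fronts.
So do $\Ap$ and $\Am$, which also keep the end values.

\begin{lemma} \label{lem_area}
Let $a$ be a front with values in $\cV$, and let
$c=\Ap\varphi(\Am\psi(a))$. Then, $0\leq c_{l}-c_{l+1}\leq|\cV|/(W+1)$ for all
$l$, and
\begin{equation} \label{area}
U(c_{\infty})-U(c_{-\infty})\leq
\sum_{l\in\mathbb{Z}}\bigl\{\psi(c_{l})-\psi(a_{l+1})\bigr\}(c_{l}-c_{l+1}).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $q=\varphi(\Am\psi(a))$, so that $c=\Ap q$. The first claim follows from
$c_{l}-c_{l+1}=(q_{l}-q_{l+W+1})/(W+1)$. The fronts $c$ and $q$ have the same
end values, so that each of them is a finite partition of the interval
$J=[c_{\infty},c_{-\infty}]\subset\varphi(\cU)$. The upper Riemann sum of
$\psi$ on $c$ and the lower Riemann sum of $\varphi^{-1}$ on $q$ give
\begin{align}
\int_{J}\psi(v)dv&\leq\sum_{l}\psi(c_{l})(c_{l}-c_{l+1}), \label{upper}\\
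\int_{J}\varphi^{-1}(v)dv&\geq
\sum_{l}\frac{1}{W+1}\sum_{w=0}^{W}\psi(a_{l+1-w})(q_{l}-q_{l+1})
=\sum_{l}\psi(a_{l+1})(c_{l}-c_{l+1}). \label{lower}
\end{align}
In (\ref{lower}) we have used $\varphi^{-1}(q_{l+1})=(\Am\psi(a))_{l+1}$ and
then replaced $l$ by $l+w$. Subtracting (\ref{lower}) from (\ref{upper}) yields
(\ref{area}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_general}]
We apply Lemma~\ref{lem_area} to the running minimum
\begin{equation}
a_{l}(i)=\min\bigl(\{\vr\}\cup\{v_{k}(i):k\in\cL,\ k\leq l\}\bigr),
\qquad l\in\mathbb{Z}.
\end{equation}
This is the largest front that lies below $\vr$ everywhere and below $v(i)$ on
$\cL$. It equals $\vr$ for $l<0$, is constant for $l\geq L-1$, and is
non-decreasing in $i$ by (\ref{monotone}).

Fix $0\leq i<n$, and let $c=\Ap\varphi(\Am\psi(a(i)))$ and
$s_{i}=c_{\infty}\in\varphi(\cU)$. The front $c$ starts at
$c_{-\infty}=\varphi(\psi(\vr))=\vr$. Furthermore,
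$\Am\psi(a(i))\leq u(i+1)$: for $W\leq l\leq L-1$ this follows from
$a(i)\leq v(i)$, and elsewhere from $\psi\leq0$. Hence $c\leq v(i+1)$ on $\cL$.
The maximality of $a(i+1)$ and (\ref{monotone}) now give
\begin{equation} \label{comparison}
c\leq a(i+1),\qquad s_{i}\leq\min_{l\in\cL}v_{l}(n).
\end{equation}
With $p_{l}(i)=\psi(a_{l}(i))$, we obtain from Lemma~\ref{lem_area} and
(\ref{comparison})
\begin{equation}
U(s_{i})-U(\vr)\leq
\sum_{l\in\mathbb{Z}}\bigl\{p_{l}(i+1)-p_{l+1}(i)\bigr\}(c_{l}-c_{l+1}).
\end{equation}
The first factor is non-negative, since $p_{l}(i+1)\geq p_{l}(i)\geq
p_{l+1}(i)$, and it vanishes for $l<-1$. The second factor is at most
$|\cV|/(W+1)$, and it vanishes for $l\geq L+W-1$. Therefore,
\begin{equation} \label{one_step}
U(s_{i})-U(\vr)\leq\frac{|\cV|}{W+1}\sum_{l=-1}^{L+W-2}
\Bigl\{\bigl[p_{l}(i+1)-p_{l}(i)\bigr]
+\bigl[p_{l}(i)-p_{l+1}(i)\bigr]\Bigr\}.
\end{equation}
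We add (\ref{one_step}) over $i=0,\ldots,n-1$. The first bracket telescopes in
$i$, to at most $|\cU|$ for each of the $L+W$ values of $l$. The second bracket
telescopes in $l$, to at most $|\cU|$ for each of the $n$ values of $i$. Thus,
\begin{equation}
\sum_{i=0}^{n-1}\bigl\{U(s_{i})-U(\vr)\bigr\}
\leq\frac{|\cU||\cV|}{W+1}(L+W+n),
\end{equation}
and the $s_{i}$ with the smallest potential satisfies (\ref{main_bound}).
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{IEEEproof}
By compactness, there is $\delta>0$ such that $U(v)-U(\vr)>\delta$ for all
$v\in\varphi(\cU)$ with $v\leq\vr-\epsilon$. For $n=i$, the right-hand side of
the second inequality in (\ref{main_bound}) is at most
$|\cU||\cV|\{1/W+2/(\gamma i)\}\leq3|\cU||\cV|/M$. Any
$M\geq3|\cU||\cV|/\delta$ therefore forces $s>\vr-\epsilon$, which proves the
first bound in (\ref{cor_bound}).

For the second bound, let $t_{0}=v_{\max}$ and
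$t_{k+1}=\varphi(\psi(t_{k}))$. This sequence is non-increasing and stays above
$\vr$. Its limit is an uncoupled fixed-point, and hence equals $\vr$. For
$W\leq l\leq L-1-W$, the update of $v_{l}$ in (\ref{DE}) involves only the
entries $v_{l-W},\ldots,v_{l+W}$ and none of the boundary zeros of $u$.
Induction on $k$ thus shows that
\begin{equation}
\bar{v}_{l}\leq t_{k}\qquad\hbox{for $kW\leq l\leq L-1-kW$.}
\end{equation}
Fix $k$ with $t_{k}\leq\vr+\epsilon$. By (\ref{monotone}) and the first bound,
$0\leq\bar{v}_{l}-v_{l}(i)\leq2\epsilon$ at all but at most $2kW$ positions. At
those positions the difference is at most $|\cV|$. Both bounds therefore hold
with $M=\max\{3|\cU||\cV|/\delta,\,2k|\cV|\}$.
\end{IEEEproof}

This completes the proof of Theorem~\ref{thm_main}.

\begin{remark}
The general result of \cite[Section~V]{Takeuchi15} is phrased with another
potential $V$, and Corollary~\ref{cor} covers that form too. There, $\psi$ is
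strictly increasing and $V(\psi(v))=E(\psi(v),v)$, where
$E(u,v)=uv-\int\varphi(u)du-\int\psi(v)dv$. The function $E(\cdot,v)$ is concave
with maximum at $u=\varphi^{-1}(v)$. By the formula for the integral of an
inverse function, we may take $U(v)=E(\varphi^{-1}(v),v)$. Hence
$U(v)\geq V(\psi(v))$, with equality at $v=\vr$. The hypothesis of
Corollary~\ref{cor} thus holds whenever $\psi(\vr)$ is the unique global
minimizer of $V$, which is the condition imposed in \cite{Takeuchi15}.
\end{remark}

\section{Conclusions} \label{sec5}
For the DE equations of SC-SCDMA systems with zero initialization load, the
inequality $\bIO\leq\bSC$ follows from two Riemann sums and a telescoping sum.
The proof works with the discrete iterates, and it uses only the monotonicity
and continuity of the update functions. Below the IO threshold, and for
sufficiently wide coupling, a number of iterations proportional to $L/W$ brings
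the SIR at every position above $\sr-\epsilon$. Since
Corollary~\ref{cor} holds for finite parameters, the average in (\ref{success})
tends to zero for such loads along every sequence with $W\to\infty$,
$\gamma\to0$, and $\gamma i\to\infty$. In particular, the infinite-iteration
limit may be taken either before or after the continuum limit.

\appendix[Ties in Definition~\ref{def_IO}]
Let $\beta_{0}\geq\bIO$ be the threshold obtained by deleting the word
``unique'' from Definition~\ref{def_IO}. We show that $\beta_{0}=\bIO$, writing
$F_{\beta}$ and $\sr(\beta)$ to display the load. By (\ref{MSE}),
\begin{equation}
\xi(s)=\frac{e^{-s/2}}{\sqrt{2\pi s}}\int_{-\infty}^{\infty}
\frac{e^{-y^{2}/(2s)}}{\cosh y}dy,
\end{equation}
which is holomorphic for $\mathrm{Re}\,s>0$. Thus, $F_{\beta}$ is real analytic
on $(0,\infty)$. Being unbounded, it is constant on no interval.

Suppose that, for some $\beta<\beta_{0}$, there is a global minimizer $s_{1}$
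besides $\sr(\beta)$. It is stationary, so that $s_{1}<\sr(\beta)$. Since
$F_{\beta}$ takes equal values at these two points and is not constant between
them, $F_{\beta}'(s_{2})<0$ for some $s_{2}>s_{1}$. Choose
$\tilde{\beta}\in(\beta,\beta_{0})$ so close to $\beta$ that
$F_{\tilde{\beta}}'(s_{2})<0$. As $F_{\tilde{\beta}}'(s)>0$ for large $s$, the
point $\tilde{s}=\sr(\tilde{\beta})$ exceeds $s_{2}$. Because $C$ is strictly
increasing,
\begin{equation}
F_{\tilde{\beta}}(\tilde{s})-F_{\tilde{\beta}}(s_{1})
=\bigl\{F_{\beta}(\tilde{s})-F_{\beta}(s_{1})\bigr\}
+(\tilde{\beta}-\beta)\bigl\{C(\tilde{s})-C(s_{1})\bigr\}>0.
\end{equation}
This contradicts $\tilde{\beta}<\beta_{0}$. Hence the minimizer is unique for
all $\beta<\beta_{0}$, and $\beta_{0}=\bIO$.

\end{document}
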